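# Percentiles of the M/G/1 waiting time are convex in the service times: Theory and applications

Claude

*Autonomous unpublished manuscript*

We prove that in a stable M/G/1 queue with first come first served discipline every percentile of the stationary waiting time is a convex function of the service times. This holds at every load and every probability level. It follows from a harmonic mean inequality for the suprema of Lévy processes with negative mean and no negative jumps. For such processes the inequality also shows that the capital needed to bound the infinite horizon ruin probability is subadditive. As a consequence, response time standards for individual demand points are convex constraints in the single server stochastic queue location model with Poisson demand. We also determine the disutility functions of subexponential growth that make this model quasiconvex for all norms and demand patterns: they are the convex functions and the single thresholds. Finally, a deep cut ellipsoid algorithm decides whether a list of standards can be met, up to a factor $(1+\varepsilon)^2$ in the travel speed. Its number of real operations is polynomial in the size of the problem and $1/\varepsilon$.

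*Key words:* Chance constraints, M/G/1 queue, ruin probability, quasiconvexity, location theory, deep cut ellipsoid algorithm.

## 1. Introduction

The paper has a theoretical part and an applied part.

Section 2 deals with the waiting time distribution. Emergency services are judged by standards such as "90% of the calls are reached within eight minutes". The classical convexity theorems for queues concern expectations of convex functions and say nothing about such a standard. We show that, with Poisson arrivals and one server working in order of arrival, every stationary percentile is convex in the service times. The reason is the inequality

$$\frac{p_X+p_Y}{P\{\sup (X+Y)\le t+t'\}}\le \frac{p_X}{P\{\sup X\le t\}}+\frac{p_Y}{P\{\sup Y\le t'\}},\qquad t,t'>0 .$$

It holds for every bivariate Lévy process $(X,Y)$ whose components have no negative jumps and have means $-p_X,-p_Y<0$ per unit of time.

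Section 3 applies this to the min–max stochastic queue location model of Frenk, Gromicho and Zhang [8]. They state that the expected disutility of a customer is quasiconvex in the location for every nondecreasing disutility function. We show that this is false in general, but true for a threshold, which is the case needed for response time standards. Among the functions of subexponential growth, thresholds are the only nonconvex ones for which it holds in every instance. We then give a deep cut algorithm which handles a list of standards in any dimension, up to a small increase of the travel speed. It also yields an approximation scheme, with a small additional slack in time, for bounded disutility functions that are eventually constant.

## 2. The waiting time distribution

We first discuss earlier work and fix the notation.

### 2.1. Overview

On every sample path the waiting time in a single server queue is convex in the service times. Hence so is the expectation of any nondecreasing convex function of it (cf. [18], [9], [19]). Percentiles do not inherit convexity in this way. The usual tool for chance constraints is log-concavity (cf. [13]), but it is not preserved by mixing over the possible sequences of customer types. Design models with tail constraints therefore commonly rely on closed formulas for exponential service times (cf. [4]).

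In risk theory the same percentile is the least initial capital that keeps the ruin probability below a given level. This risk measure was studied by Trufin, Albrecher and Denuit [16]. To our knowledge its subadditivity was known only in special situations, such as Brownian motions with drift (cf. [7]). A related result of Daley and Rolski [6] says that more variable service times give a stochastically larger M/G/1 waiting time.

Our proof builds on two known ideas. The first is the relation between the finite and the infinite dam (cf. [15], [2]). The second is the observation of Kumaran, Mandjes and Stolyar [11] that the loss of a finite buffer is convex in its size and its drain rate. We let the input vary as well, and carry the convexity over to the distribution function of the infinite buffer system. Identifying a ratio with a long run rate in order to prove it convex is also the method of [14], on a different problem.

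A *net input process* is a Lévy process $X$ without negative jumps for which $p_X:=-\mathbb E X(1)\in(0,\infty)$. We write

$$F_X(t):=P\Big\{\sup_{u\ge0}X(u)\le t\Big\},\qquad Q_\alpha(X):=\min\{t\ge0: F_X(t)\ge\alpha\},\quad 0<\alpha<1 .$$

It is known that $F_X(t)>0$ for $t>0$ (cf. [12, Chapter 8]).

The main example is the following. Let $N_1,\dots,N_n$ be independent Poisson processes with rates $\lambda_j>0$. For $s\in\mathbb R^n_+$ and $p>0$ put $\rho(s):=\sum_j\lambda_js_j$ and

$$W(s,p):=\sup_{u\ge0}\Big(\sum_j s_j\big(N_j(u)-\lambda_ju\big)-pu\Big),\qquad F(s,p,t):=P\{W(s,p)\le t\}.$$

If $\rho(s)<1$, then $W(s):=W(s,1-\rho(s))$ is distributed as the stationary waiting time in the M/G/1 queue in which customers of type $j$ need service time $s_j$. The Pollaczek–Khinchine formula (cf. [1]) can be written as

$$\mathbb E e^{-\theta W(s,p)}=\frac{p}{p+\sum_j\lambda_j\int_0^{s_j}(1-e^{-\theta y})\,dy}. \tag{1}$$

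Thus $W(s,p)$ is distributed as a compound Poisson process with jump intensity $\sum_j\lambda_j1_{\{0<y<s_j\}}dy$, observed at an independent exponential time with rate $p$. It follows that $F$ is positive, nonincreasing in $s$, and nondecreasing in $p$ and $t\geq 0$. It also follows that (1) holds for negative $\theta$ as long as the denominator is positive.

### 2.2. Analysis of the finite dam

Let $t>0$, and let $x$ be a right-continuous function with left limits and $x(0)=0$. A *$t$-control* of $x$ is a pair $(I,J)$ of nondecreasing right-continuous functions vanishing at $0$, such that $V:=x+I-J$ stays in $[0,t]$.

There is exactly one $t$-control for which $dI$ is carried by $\{V=0\}$ and $dJ$ by $\{V=t\}$ (cf. [10]). We call it the *reflection* of $x$ in $[0,t]$. It describes a dam of capacity $t$, with unused output $I$ and overflow $J$.

Both lemmas of this subsection are essentially known.

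**Lemma 2.2.1.** *If $(I,J)$ is the reflection of $x$ in $[0,t]$ and $(I',J')$ is any $t$-control of $x$, then $I\le I'$ and $J\le J'$.*

**Proof.** Put $A:=I-I'$ and $B:=J-J'$, so that $A-B=V-V'$. If $V(u)=0$, then $A(u)\le B(u)$. Since $dI$ is carried by $\{V=0\}$, the value $I(u)$ is the supremum of $I(u')$ over all $u'\le u$ with $V(u')=0$. As $I'$ is nondecreasing, this gives $A(u)\le\sup_{u'\le u}B(u')$. Using $\{V=t\}$ we find in the same way that $B(u)\le\sup_{u'\le u}A(u')$. Hence $A$ and $B$ have the same running supremum $m$.

Suppose that $u_0:=\inf\{u:m(u)>0\}$ is finite. By right-continuity there is an interval $[u_0,u_0+h]$ throughout which $V>0$, or throughout which $V<t$. In the first case $dI$ does not charge this interval, and so $A\le0$ on it. In the second case $B\le0$ on it. Either way $m(u_0+h)=0$, a contradiction. □

**Lemma 2.2.2.** *If $(I,J)$ is the reflection of a net input process $X$ in $[0,t]$, then*

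$$\lim_{q\downarrow0}\;q^2\int_0^\infty e^{-qu}\,\mathbb E I(u)\,du=\frac{p_X}{F_X(t)}. \tag{2}$$

**Proof.** *Case 1: $X$ has bounded variation.* This is the only case used in Section 3. Here $X(u)=A(u)-ru$, with $A$ a pure jump subordinator and $r>0$.

Let $I_0(u):=-\inf_{u'\le u}X(u')$, and let $V_0:=X+I_0$ be the content of the infinite dam. Almost surely $I_0(u)/u\to p_X$, and the fraction of time during which $V_0\le t$ tends to $F_X(t)$ (cf. [1]).

Each time $V_0$ passes above $t$, delete the time until it returns to $t$. It returns exactly to $t$ because there are no negative jumps. Since $X(u)/u\to-r$ as $u\downarrow0$, the retained intervals have positive lengths. After the first one these lengths are independent and identically distributed, so they do not accumulate.

By the strong Markov property, the increments of $X$ on the retained intervals, including the jumps that end them, join up to a copy of $X$. The retained part of $V_0$ is the content of the dam of capacity $t$ fed by this copy, and the overshoots over $t$ form the overflow. Moreover, $I_0$ is constant on the deleted intervals. Therefore $I(u)/u\to p_X/F_X(t)$ almost surely.

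The pair $(ru,A(u))$ is a $t$-control, so $I(u)\le ru$ by Lemma 2.2.1. Dominated convergence now gives (2).

*Case 2: $X$ has unbounded variation.* Let $\mathcal W_q$ be the scale function of $-X$, which is the continuous function on $[0,\infty)$ with Laplace transform $1/(\ln\mathbb Ee^{-\theta X(1)}-q)$. Theorem 1 of [2], applied to the doubly reflected process $t-V$ started at $t$, states that

$$\mathbb E\int_0^\infty e^{-qu}\,dI(u)=\frac{1+q\int_0^t\mathcal W_q(y)\,dy}{q\,\mathcal W_q(t)} .$$

As $q\downarrow0$ we have $\mathcal W_q(t)\downarrow\mathcal W_0(t)=F_X(t)/p_X$ (cf. [12, Chapter 8]). Multiplying by $q$ and integrating by parts yields (2). □

### 2.3. Convexity proof

We can now prove the main result.

**Theorem 2.3.1.** *Let $X$ and $Y$ be defined on one probability space, and suppose that $X$, $Y$ and $X+Y$ are net input processes. Then for all $t,t'>0$,*

$$\frac{p_X+p_Y}{F_{X+Y}(t+t')}\le\frac{p_X}{F_X(t)}+\frac{p_Y}{F_Y(t')}. \tag{3}$$

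*Consequently $Q_\alpha(X+Y)\le Q_\alpha(X)+Q_\alpha(Y)$ for every $\alpha\in(0,1)$.*

**Proof.** Reflect $X$ in $[0,t]$, $Y$ in $[0,t']$ and $X+Y$ in $[0,t+t']$. The sum of the first two reflections is a $(t+t')$-control of $X+Y$. By Lemma 2.2.1 we have $I_{X+Y}\le I_X+I_Y$ on every path, and Lemma 2.2.2 gives (3).

If $t>Q_\alpha(X)$ and $t'>Q_\alpha(Y)$, the right-hand side of (3) is at most $(p_X+p_Y)/\alpha$. Hence $F_{X+Y}(t+t')\ge\alpha$. □

On the cone $\mathcal D:=\{(s,p,t):s\ge0,\ p>0,\ t\ge0\}$ define

$$L(s,p,t):=p\,\frac{1-F(s,p,t)}{F(s,p,t)},\qquad C_\alpha:=\{(s,p,t)\in\mathcal D:F(s,p,t)\ge\alpha\}.$$

**Theorem 2.3.2.** *The function $L$ is convex and positively homogeneous. It is nondecreasing in $s$ and nonincreasing in $p$ and $t$. For every $\alpha\in(0,1)$ the set $C_\alpha$ is a convex cone, and the $\alpha$-percentile of $W(s)$ is convex and nondecreasing on $\{s\ge0:\rho(s)<1\}$.*

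**Proof.** The process defining $W(s,p)$ is linear in $(s,p)$. Hence $L=p/F-p$ is positively homogeneous, and it is subadditive by (3). The value $t=0$ is covered by right-continuity.

Monotonicity in $s$ and $t$ is inherited from $F$. For $p$ we use $L(s,p+h,t)\le L(s,p,t)+L(0,h,0)$ and $L(0,h,0)=0$.

The set $C_\alpha$ is given by $\alpha L\le(1-\alpha)p$, so it is a convex cone. The epigraph of the percentile is the convex set $\{(s,t):(s,1-\rho(s),t)\in C_\alpha\}$. Its monotonicity follows from that of $F$. □

**Remarks.** 1. A finite number of types is not needed. Let $S$ and $S'$ be service times with any joint distribution, both stable at the given arrival rate. Theorem 2.3.1 shows that every waiting time percentile for the service time $(1-\kappa)S+\kappa S'$ is convex in $\kappa\in[0,1]$.

2. If $X$ is the excess of claims over premiums, then $1-F_X(t)$ is the ruin probability with initial capital $t$. So the risk measure of [16] is subadditive in the compound Poisson model with positive safety loadings, for any dependence between simultaneous claims. Correlated Brownian perturbations may be added.

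3. Inequality (3) bounds $F_{X+Y}(t+t')$ from below by a weighted harmonic mean. For compound Poisson input it becomes an equality as $t,t'\downarrow0$, because $F(s,p,0)=p/(p+\rho(s))$. Hence no larger power mean with the same weights can be used.

## 3. An application

In the stochastic queue location problem of Berman, Larson and Chiu [3], a unit leaves a depot to serve each call and then returns. The location of the depot determines both the travel times and the congestion. We use the continuous min–max version of [8], with one unit and service in order of arrival. Depots with several units are not treated.

### 3.1. A min–max model with response time standards

Let $x_1,\dots,x_n\in\mathbb R^k$ be demand points with independent Poisson demand at rates $\lambda_j=\lambda h_j$, where $h_j>0$ and $\sum_jh_j=1$. Let $v$ be the travel speed and $\|\cdot\|$ a norm. For a depot at $x$ put

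$$s_j(x):=\frac2v\|x-x_j\|,\qquad p(x):=1-\rho(s(x)),\qquad\Omega:=\{x:p(x)>0\}.$$

The stationary response time at $x_i$ is $R_i(x):=W(s(x))+\frac12s_i(x)$. Its $\alpha$-percentile is denoted by $q_{i,\alpha}(x)$.

A *standard* is a triple $(i,T,\alpha)$ with $T>0$ and $0<\alpha<1$. A location $x\in\Omega$ *meets* it if $P\{R_i(x)\le T\}\ge\alpha$.

**Theorem 3.1.1.** *Every $q_{i,\alpha}$ is convex on $\Omega$, and $P\{R_i(x)>T\}$ is quasiconvex on $\Omega$ for every $T\ge0$. On the convex set $\{x\in\Omega:s_i(x)\le2T\}$ we have*

$$\frac{P\{R_i(x)>T\}}{P\{R_i(x)\le T\}}=\frac{L\big(s(x),p(x),T-\frac12s_i(x)\big)}{p(x)}, \tag{4}$$

*where on the right the numerator is convex and the denominator is concave.*

**Proof.** The functions $s_j$ are convex and $p$ is concave. The convexity of $q_{i,\alpha}$ and of the numerator therefore follows from the convexity and monotonicity in Theorem 2.3.2. Identity (4) is the definition of $L$. Finally, $P\{R_i(x)>T\}\le1-\alpha$ holds exactly when $q_{i,\alpha}(x)\le T$, which gives quasiconvexity. □

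Thus the locations meeting any list of standards form a convex set. Minimizing $\max_iq_{i,\alpha_i}(x)$ is a convex program. By (4), minimizing $\max_iP\{R_i(x)>T_i\}$ is a convex–concave generalized fractional program.

**Remark.** The theorem does not extend to renewal arrivals. Let calls arrive at unit intervals and take $v=2$. Place the demand points at $-2.5$, $0$ and $2.5$ on a line, with probabilities $h$, $1-2h$ and $h$. Consider the middle point and $T=1.4$.

With the depot at $0$, the call following an isolated long call has response time $1.5$. So the failure probability is $2h+O(h^2)$. With the depot at $\pm0.25$, that response time is $1.375$ or $1.875$, and later calls are on time. So the failure probability is $h+O(h^2)$, and quasiconvexity fails for small $h$.

### 3.2. The disutility functions that give a quasiconvex model

As in [8], the cost at $x_i$ is $c_i(x):=\mathbb Ef(R_i(x))$ for a disutility function $f$. We add a growth condition, which makes this cost finite in every instance.

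**Assumption 3.2.1.** The function $f:[0,\infty)\to[0,\infty)$ is nondecreasing and left-continuous, $f(0)=0$, and $e^{-\gamma t}f(t)\to0$ as $t\to\infty$ for every $\gamma>0$.

Let $Z$ and $Z'$ be independent exponential variables with mean one, and put

$$\varphi(d,\mu):=\mathbb Ef(d+\mu Z),\qquad d,\mu>0 .$$

**Lemma 3.2.1.** *If the functions $c_i$ are quasiconvex for every instance with three demand points in the plane and every norm, then $\varphi$ is quasiconvex.*

**Proof.** Fix three rates and put $C(s):=\mathbb Ef(W(s)+\frac12s_3)$ on $U:=\{s\in(0,\infty)^3:\rho(s)<1\}$.

We first realize every short segment in $U$ by an instance. Let $s\in U$ and $|\xi_j|\le\frac1{10}$. Assign the values $-2,0,2$ to $a_1,a_2,a_3$ in the order of the $\xi_j$. Let $g$ be the convex function on $[-3,3]$ with $g(0)=1$ and slope $\xi_j$ on $[a_j-1,a_j+1]$. Write $g(a)=\max_j(\xi_ja+w_j)$, with the $j$th term attaining the maximum on the $j$th interval. On $[-3,3]$ all three terms are positive and $0.7\le g\le1.3$. Hence

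$$\|(a,b)\|:=\max\big\{\tfrac1{10}|a|,\ \max_j|\xi_ja+w_jb|\big\}$$

is a norm, and it equals $b\,g(a/b)$ when $b>0$ and $|a|\le3b$. Take $v=2$, $b_j:=s_j/g(a_j)$ and $x_j:=-b_j(a_j,1)$. Then

$$s_j((u,0))=s_j+\xi_ju\qquad\text{for }|u|\le\tfrac12\min_js_j .$$

It follows that $C$ is quasiconvex in a neighbourhood of every point of $U$.

We next pass from local to global quasiconvexity. On every path, $W(s)=\sup_u(\sum_js_jN_j(u)-u)$ is nondecreasing and lower semicontinuous in $s$. By Fatou's lemma, so is $C$. For $\delta>0$ the set

$$\{s: s_j\ge\delta\text{ for all }j,\ \rho(s)\le1-\delta,\ C(s)\le l\}$$

is therefore closed and locally convex. If nonempty, it is star-shaped about $(\delta,\delta,\delta)$. By Tietze's theorem, a closed, connected and locally convex subset of Euclidean space is convex (cf. [17]). Letting $\delta\downarrow0$ shows that $C$ is quasiconvex on $U$.

Finally we take a heavy traffic limit. Fix $M>0$. For small $\eta>0$ choose $\lambda_1=1/(2M\eta)$, $\lambda_2=\eta^{-2}$ and $\lambda_3=\eta^2$. For $(d,\mu)\in(0,M)^2$ put

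$$p=\frac{\mu\eta}{4M},\qquad s_1=\mu\eta,\qquad s_2=\eta^2\Big(1-\frac\mu{2M}-2d\eta^2-p\Big),\qquad s_3=2d .$$

Then $s\in U$ is affine in $(d,\mu)$, and $p=1-\rho(s)$. As $\eta\downarrow0$, the transform (1) tends to $1/(1+\theta\mu)$ for every $\theta>-1/\mu$. So $W(s)\to\mu Z$ in distribution, with a bounded exponential moment. Since $f$ is continuous almost everywhere and grows subexponentially, $C(s)\to\varphi(d,\mu)$. Pointwise limits preserve quasiconvexity, and $M$ was arbitrary. □

**Lemma 3.2.2.** *If $\varphi$ is quasiconvex, then on $(0,\infty)$ the function $f$ is convex or has the form $a_0+a1_{(T,\infty)}$.*

**Proof.** Let $T:=\inf\{t\geq 0:f\text{ is constant on }(t,\infty)\}$. We may assume $T>0$.

*Case 1: $T<\infty$.* Put $\Gamma(d):=\int_d^\infty(f(\infty)-f(y))\,dy$. As $\kappa\to\infty$,

$$\kappa\big(f(\infty)-\varphi(d,\kappa\mu)\big)\to\Gamma(d)/\mu .$$

The limit is quasiconcave. Hence $\{(d,\mu):0<\mu\le\Gamma(d)\}$ is convex, and $\Gamma$ is concave on $(0,T)$. But $\Gamma$ is also convex, because $f$ is nondecreasing. So $f$ is constant on $(0,T)$, and by left-continuity on $(0,T]$.

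*Case 2: $T=\infty$.* Put $\chi(d,\mu):=\mathbb Ef(d+\mu Z+\mu Z')$. Then $\chi>\varphi$, and both functions are locally Lipschitz. Differentiating the integrals gives

$$\varphi_\mu=\chi_d=\frac{\chi-\varphi}{\mu},\qquad\varphi_d=\frac{\varphi-f(d)}{\mu}, \tag{5}$$

the last identity at continuity points of $f$.

For $l<f(\infty)$ the equation $\varphi(d,m_l(d))=l$ defines a positive function $m_l$ on $\{d>0:f(d+)<l\}$. It is concave, since $\{\varphi\le l\}$ is convex. By (5), outside a countable set,

$$-m_l'(d)=\frac{\varphi_d}{\varphi_\mu}=\frac{l-f(d)}{w(d)},\qquad w(d):=\chi(d,m_l(d))-l. \tag{6}$$

Here $w$ is positive and locally Lipschitz, and $-m_l'$ is nondecreasing. For $d<d'$ outside the exceptional set this yields

$$0\le f(d')-f(d)\le(l-f(d))\,\frac{w(d)-w(d')}{w(d)} .$$

Every $d>0$ lies in the domain of some $m_l$. Therefore $f$ is locally Lipschitz on $(0,\infty)$, and $\varphi$ is continuously differentiable.

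The image under $f$ of the set where $f'$ is zero or does not exist has measure zero. So almost every $l\in(f(0+),f(\infty))$ equals $f(t)$ for some $t$ with $f'(t)>0$. For such a level the domain of $m_l$ is $(0,t)$. For fixed $\kappa>0$, dominated convergence gives

$$\varphi(t-\kappa h,h)=l+(1-\kappa)f'(t)h+o(h),\qquad h\downarrow0 .$$

Hence $m_l(t-y)/y\to1$ as $y\downarrow0$. By concavity $m_l'\ge-1$, and (6) gives $\varphi_d\le\varphi_\mu$ on this level curve.

Since $\varphi_\mu>0$, these level curves are dense. So $\varphi_d\le\varphi_\mu$ everywhere, and by (5),

$$\chi_{dd}=(\varphi_\mu-\varphi_d)/\mu\ge0 .$$

Letting $\mu\downarrow0$ shows that $f$ is convex on $(0,\infty)$. □

**Theorem 3.2.1.** *Under Assumption 3.2.1 the following are equivalent.*

(i) *The functions $c_i$ are quasiconvex on $\Omega$ for every instance and every norm.*

(ii) *This holds for every instance with at most three demand points in the plane and every norm.*

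(iii) *Either $f$ is convex, or $f=a1_{(T,\infty)}$ for some $a,T\ge0$.*

**Proof.** If $f$ is convex, then $c_i=\int_0^1f(q_{i,\alpha})\,d\alpha$ is convex. If $f$ is a threshold, then $c_i=aP\{R_i>T\}$ is quasiconvex by Theorem 3.1.1. So (iii) implies (i), and (i) trivially implies (ii).

Assume (ii). By the two lemmas, it remains to exclude the case $f=a_01_{(0,\infty)}+f_0$ with $a_0>0$ and $0=f_0(0+)<f_0(\infty)$.

Take $v=2$ and two demand points at a distance $D$ with $f_0(D/2)<f_0(\infty)$. Put $A:=\mathbb Ef_0(W(s(x_1)))$, which does not depend on $\lambda_1$. Choose $\lambda_2<1/D$ so close to $1/D$ that $A>f_0(D/2)$.

As $\lambda_1\downarrow0$ we have $c_1(x_2)\to a_0+f_0(D/2)$. So $c_1(x_2)<a_0+A$ for small $\lambda_1$. Also $c_1(x_1)=a_0\lambda_2D+A<a_0+A$. However, by lower semicontinuity,

$$\liminf_{x\to x_1,\ x\ne x_1}c_1(x)\ge a_0+A .$$

Thus $c_1$ is not quasiconvex on the segment $[x_1,x_2]\subset\Omega$. □

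**Remark.** The second assertion of Theorem 3.1.1 in [8] is therefore false, and it fails for every norm. Take $f(t)=t+1_{\{t>0\}}$, $D=1$, $\lambda_1=0.1$ and $\lambda_2=0.9$ in the last construction. Then $c_1(x_1)=5.4$ and $c_1(x_2)<1.6$, while $c_1(x)\to5.5$ as $x\to x_1$ along the segment. The convex case, on which the computations in [8] rest, is not affected.

### 3.3. A deep cut ellipsoid algorithm

Consider a list of $\nu\ge1$ standards and a tolerance $\varepsilon\in(0,1]$. With the maximum and minimum taken over the list, put

$$b:=1+\max\ln\frac1{1-\alpha},\qquad\beta:=\min\{1-\alpha,\ 2\lambda T\}.$$

We count exact real operations, including rounding, roots, exponentials and logarithms. We assume that $k\ge2$, that the norm is within a factor $\sqrt k$ of the Euclidean norm, and that its value and a subgradient cost $O(k)$ operations. Every $\mathscr L_p$-norm qualifies.

Let $K$ be the set of all $s$ such that $(s,1-\rho(s),T-\frac12s_i)\in C_\alpha$ for every standard $(i,T,\alpha)$. A location $x$ meets the list exactly when $s(x)\in K$. By Theorem 2.3.2 the set $K$ is convex, and $0\le s'\le s\in K$ implies $s'\in K$.

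**Lemma 3.3.1.** *Given $z\ge0$, one can in $O(\nu nb^2\varepsilon^{-5})$ operations either establish that $z/(1+\varepsilon)\in K$, or find $c\ge0$ and $\gamma>0$ with $c^{\mathrm t}(s-z)\le-\gamma$ for all $s\in K$.*

**Proof.** We treat the standards one at a time. Put $p:=1-\rho(z)$ and $t:=T-\frac12z_i$. If $p<0$ or $t<0$, the inequality $\rho(s)\le1$ or $s_i\le2T$ gives the cut. Otherwise let

$$\eta:=1/\lceil4/\varepsilon\rceil,\qquad\tau:=\eta^2T/b,\qquad\delta:=\eta\tau,\qquad B:=\{j:z_j\ge\tau\}.$$

Let $\hat z_j:=\delta\lfloor z_j/\delta\rfloor$ for $j\in B$, and $\hat z_j:=0$ otherwise. Let $\hat p:=p+\eta$, and let $\hat t$ be the odd multiple of $\delta/2$ in $(t,t+\delta]$. We evaluate

$$\gamma:=g(\hat z,\hat p,\hat t),\qquad\text{where }g(s,p,t):=\alpha L(s,p,t)-(1-\alpha)p .$$

To do so, restrict $s$ to the coordinates in $B$, and put $r:=p+\rho(s)$ and $\Lambda:=\sum_B\lambda_j$. By (1), $F/p$ has Laplace transform $1/(r\theta-\Lambda+\sum_B\lambda_je^{-\theta s_j})$ in $t$. Expanding it as a geometric series and inverting gives the classical formula

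$$\frac{F(s,p,t)}p=\sum_{m\ge0}\ \sum_{j_1,\dots,j_m\in B}\lambda_{j_1}\cdots\lambda_{j_m}\,H_m(t-s_{j_1}-\dots-s_{j_m}), \tag{7}$$

where $H_m(y):=1_{\{y\ge0\}}(-y)^me^{\Lambda y/r}/(m!\,r^{m+1})$. At $(\hat z,\hat p,\hat t)$ no argument of $H_m$ vanishes, so (7) is smooth there.

Let $A_{m,l}$ be the coefficient of $\zeta^l$ in $(\sum_B\lambda_j\zeta^{\hat z_j/\delta})^m$. Then (7) equals $\sum A_{m,l}H_m(\hat t-l\delta)$. Its derivative in $s_j$ at fixed $r$ equals

$$-\lambda_j\sum mA_{m-1,l}\,H_m'(\hat t-\hat z_j-l\delta),$$

and its derivatives in $r$ and $t$ are taken term by term. Only $m\le\hat t/\tau$ and $l\le\hat t/\delta$ contribute. Hence $\gamma$ and the gradient $(a,a_p,a_t)$ of the restricted function $g$ cost $O(nb^2\eta^{-5})$ operations. We put $a_j:=0$ for $j\notin B$.

*Case 1: $\gamma>0$.* By Theorem 2.3.2 we have $a\ge0$ and $a_p,a_t\le0$. Let $s\in K$, and let $s^B$ be $s$ with the coordinates outside $B$ set to zero. Monotonicity, convexity and $\hat z\le z$ give

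$$0\ge g\big(s^B,\,1-\rho(s)+\eta,\,T-\tfrac12s_i+\hat t-t\big)\ge\gamma+a^{\mathrm t}(s-z)-a_p\,\rho(s-z)-\tfrac12a_t(s_i-z_i).$$

This is the required inequality, and its coefficients are nonnegative.

*Case 2: $\gamma\le0$.* Now $(\hat z,\hat p,\hat t)\in C_\alpha$. Let $z':=z-z^B$ and $\theta:=\eta/\tau$. Since $e^y-1-y\le y^2$ on $[0,1]$ and $\rho(z)\le1$,

$$\sum_j\lambda_j\big(e^{\theta z_j'}-1-\theta z_j'\big)\le\theta^2\tau=\theta\eta .$$

The exponential of $\theta$ times the process defining $W(z',\eta)$ is therefore a supermartingale. Thus

$$P\{W(z',\eta)>\eta T\}\le e^{-\theta\eta T}=e^{-b}\le1-\alpha,$$

which means that $(z',\eta,\eta T)\in C_\alpha$.

Since $C_\alpha$ is a convex cone, it contains $(1+\eta)(\hat z,\hat p,\hat t)+(z',\eta,\eta T)$. The first component of this point is at least $z$. The other two are at most $p+\varepsilon$ and $t+\varepsilon T$. So $(z,p+\varepsilon,t+\varepsilon T)\in C_\alpha$. Dividing by $1+\varepsilon$ shows that $z/(1+\varepsilon)$ satisfies this standard.

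If Case 2 occurs for every standard, then $z/(1+\varepsilon)\in K$. □

The algorithm is as follows. It uses the usual deep cut update (cf. [5], [8]).

*Step 0.* Let $E$ be the Euclidean ball with center $\sum_jh_jx_j$ and radius $\sqrt k\,v/\lambda$.

*Step 1.* Let $y$ be the center of $E$, and apply Lemma 3.3.1 to $z:=s(y)/(1+\varepsilon)$. **If** no cut is produced **then** return $y$.

*Step 2.* Let $d$ be a subgradient of $c^{\mathrm t}s(\cdot)/(1+\varepsilon)$ at $y$. **If** the set $\{x:d^{\mathrm t}(x-y)\le-\gamma\}$ misses the interior of $E$ **then** report failure. **Else** replace $E$ by the smallest ellipsoid containing their intersection.

*Step 3.* **If** $\lceil2k(k+1)\ln(2k/(\varepsilon\beta))\rceil$ cuts have been made **then** report failure, **else** go to Step 1.

**Theorem 3.3.1.** *A location returned by the algorithm meets all the standards at speed $(1+\varepsilon)^2v$. If the algorithm reports failure, then no location meets them at speed $v$. The number of operations is*

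$$O\Big(k^2\ln\frac{2k}{\varepsilon\beta}\,\big(k^2+nk+\nu nb^2\varepsilon^{-5}\big)\Big).$$

**Proof.** The first statement and the operation count follow from Lemma 3.3.1.

Let $S:=\{x:s(x)/(1+\varepsilon)\in K\}$. For $x\in S$ we have $\rho(s(x))<2$. As in [8], the triangle inequality then gives $\|x-\sum_jh_jx_j\|<v/\lambda$, so the initial ball contains $S$. Since $c\ge0$, the function $c^{\mathrm t}s(\cdot)$ is convex, and every cut is valid for $S$.

Suppose that $x^*$ meets the standards at speed $v$. The vector $\bar s$ with all coordinates equal to $\beta/\lambda$ belongs to $K$, because $P\{W(\bar s)=0\}=1-\beta\ge\alpha$ and $\beta/\lambda\le2T$. If $\|x-x^*\|\le\varepsilon\beta v/(2\lambda)$, then

$$\frac{s(x)}{1+\varepsilon}\le\frac{s(x^*)+\varepsilon\bar s}{1+\varepsilon}\in K .$$

So $S$ contains a Euclidean ball whose radius is $\varepsilon\beta/(2k)$ times the initial radius. This excludes failure in Step 2. Each cut multiplies the volume of $E$ by less than $e^{-1/(2(k+1))}$ (cf. [5]), which excludes failure in Step 3. □

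The bound does not depend on how close the queue is to instability. The sum (7) alternates in sign, and we have not analysed rounding errors.

By Theorem 3.2.1, general disutility functions do not give a quasiconvex program. When they are bounded and eventually constant, the min–max problem can still be reduced to convex problems whose number depends only on the accuracy. In the last result we put $R_i:=\infty$ outside $\Omega$.

**Corollary 3.3.1.** *Let $T>0$, and let $f_1,\dots,f_n$ be nondecreasing with values in $[0,1]$ and equal to $1$ on $(T,\infty]$. Let $c^*:=\inf_x\max_i\mathbb Ef_i(R_i(x))$ at speed $v$, and let $m\ge3$ be an integer. With at most $m4^m$ runs of the algorithm, each with $\varepsilon=1/m$ and at most $nm$ standards, one finds a location $x$ such that at speed $(1+1/m)^2v$,*

$$\max_i\mathbb Ef_i\big((R_i(x)-2T/m)^+\big)\le c^*+2/m .$$

**Proof.** Enumerate the levels $\kappa\in\{1/m,\dots,(m-2)/m\}$ and the nondecreasing sequences $w_1,\dots,w_{m-1}$ in $\{T/m,2T/m,\dots,T,\infty\}$. There are at most $4^m$ such sequences. For each choice let $D_i$ be the largest positive multiple of $T/m$ with

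$$\frac1m\sum_{l=1}^{m-1}f_i(w_l+D_i-2T/m)\le\kappa, \tag{8}$$

and skip the choice if some $D_i$ does not exist. Run the algorithm on the standards $(i,w_l+D_i,l/m)$ with $w_l<\infty$.

Integrating over the percentiles and using (8) shows that a returned location has objective value at most $\kappa+1/m$. We keep one with the smallest $\kappa$, or an arbitrary location if all runs fail.

If $c^*\ge1-2/m$, there is nothing to prove. Otherwise let $\kappa$ be the least multiple of $1/m$ strictly above $c^*$, and take $x^*$ with cost at most $\kappa$. Let $w_l$ be the $l/m$-percentile of $W(s(x^*))$ rounded up to a positive multiple of $T/m$, with $w_l:=\infty$ if this percentile exceeds $T$. Round $\frac12s_i(x^*)$ up to a positive multiple of $T/m$ as well. Since

$$\frac1m\sum_{l=1}^{m-1}f_i\big(q_{i,l/m}(x^*)\big)\le\mathbb Ef_i(R_i(x^*))\le\kappa,$$

this rounded travel time satisfies (8) in place of $D_i$, and so it is at most $D_i$. Thus $x^*$ meets the standards of this run, and by Theorem 3.3.1 the run succeeds. □
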